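# The sensing radius of approximate mixed strategy Nash equilibrium in crowd navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic models of crowd navigation give every agent access to the whole crowd, but a robot observes only its surroundings. We ask how far the agents must see for every one of them to be within $\varepsilon$ of a best response. We study the mixed strategy game of Sun et al. (2024) for planar crowds of bounded density, with symmetric collision risks of finite range that sum to at most $\beta$ per agent. The agents share a map, know the data of the agents they see, and follow a common rule. We give a rule whose sensing radius is independent of the size of the crowd, however strong the interaction. We also prove worst-case lower bounds for all rules. For $\beta\ge3$, the optimal radius is $(\beta/(\varepsilon+\sqrt\varepsilon))^{1+o(1)}$ as $\beta/\varepsilon\to\infty$, and it is $\Theta(\beta/\varepsilon)$ if moreover $\varepsilon\ge1$. For fixed $\beta$ and $\varepsilon\to0$, it is $O(\log(1/\varepsilon))$ when $\beta<2$ and $\varepsilon^{-1/2+o(1)}$ when $\beta>2$. Finally, in the finite game whose only cost is collision risk, mixed strategies need radius $\Theta(\beta/\varepsilon)$ while pure strategies need $\Theta((\beta/\varepsilon)\log(\beta/\varepsilon))$. These results concern information. Our rule uses exhaustive local optimization and is not a real-time planner.

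## 1 Introduction

A robot in a dense crowd depends on other agents to share the work of avoiding collisions (Trautman and Krause, 2010). Sun et al. (2024) describe this cooperation by a game. Each agent chooses a distribution over trajectories. It pays its expected collision risk plus the Kullback–Leibler (KL) divergence from a nominal distribution. Their algorithm, Bayesian Recursive Nash Equilibrium (BRNE), applies best responses in turn.

The analysis of BRNE assumes that all nominal distributions are available to all agents, whereas its hardware implementation processes at most five agents. If each agent plans from its own surroundings, then two neighbors solve different games. Those games may have several equilibria, and nothing makes the two choices compatible. Dividing the floor into cells does not remove the difficulty, because the robot may stand on the border of a cell. It is therefore unclear whether agents with limited sensing can play an equilibrium of a large crowd at all.

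We show that they can do so to any positive tolerance, and we determine the radius needed. Consider planar crowds of bounded density with symmetric risks, and take the range of the risk as the unit of length. Let $\beta$ bound the total risk that an agent can incur. The agents have common coordinates, exact data on the agents they see, and unlimited computation. Let $R^*(\beta,\varepsilon)$ be the least radius at which some rule leaves every agent of every such crowd within $\varepsilon$ of a best response.

| Regime | $R^*(\beta,\varepsilon)$ |
|---|---|
| $\varepsilon\ge1$ and $\beta\ge C\varepsilon$ | $\Theta(\beta/\varepsilon)$ |
| $\varepsilon\le1$ and $\beta\ge C\log^4(2/\varepsilon)$ | $\beta/\sqrt\varepsilon$, up to powers of $\log(\beta/\varepsilon)$ |
| fixed $\beta>2$, $\varepsilon\to0$ | $\varepsilon^{-1/2+o(1)}$ |
| fixed $\beta<2$, $\varepsilon\to0$ | $O(\log(1/\varepsilon))$ |

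The last row follows from a classical contraction argument. In the other rows the equilibrium need not be unique, and influence need not decay with distance. The number of agents appears in none of the bounds.

Our rule consists of three rounds of local optimization in which changing a strategy is penalized. The penalty charges an agent for removing nearly all probability from its earlier trajectories. This feature has no counterpart for pure strategies, and it saves a logarithmic factor in the radius. We prove that pure strategies must pay that factor. Sun et al. favor mixed strategies because they represent uncertainty about people. The separation gives a second reason: in the worst case, mixed equilibria need less sensing.

Section 2 reviews earlier work. Section 3 gives the model and the rule. Section 4 states the theorems and proves the upper bound. Section 5 constructs worst-case crowds, and Section 6 concludes. The remaining proofs are in Appendix A.

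## 2 Related work

### 2.1 Game-theoretic planning in crowds

Dynamic game solvers compute coupled predictions and plans for a small number of agents (Fridovich-Keil et al., 2020; Le Cleac'h et al., 2022). BRNE handles more agents by restricting the form of the objective. In larger scenes, planners keep only a few neighbors (Schwarting et al., 2019). Chahine et al. (2023) point out that the agents then solve games with different sets of players, and they compare ways to select those players.

**Limitations of truncated games.** The support for these truncations is empirical. They come with no guarantee that the separate plans form an approximate equilibrium of the full game.

### 2.2 Locality from weak interaction

When best responses contract, distant agents have exponentially small influence. The principle goes back to Dobrushin (1968). Under a contraction condition, Neuman and Tuschmann (2026) assemble approximate equilibria of games on sparse graphs from truncated local games. Wang (2026) gives spectral conditions for the uniqueness and stability of logit fixed points.

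**Limitations of contraction methods.** Contraction implies uniqueness. It therefore excludes even the hallway encounter in which passing on the left and passing on the right are both equilibria.

### 2.3 Distributed algorithms and network geometry

The closest work is that of Balliu et al. (2025), who solve local potential problems with finitely many labels on graphs of bounded degree. Their randomized algorithm has radius $O(\Gamma^2\log^6(\Gamma N))$ on $N$ nodes, where $\Gamma$ is the ratio of the largest to the smallest improvement. This ratio plays the role of $\beta/\varepsilon$. We use their central idea: optimize over groups, and demand larger gains in later rounds so that earlier progress is protected. We combine it with the penalized minimization of Ekeland (1974) and with shifted grids (Hochbaum and Maass, 1985).

Hutchcroft, Rospuskova and Tamuz (2026) characterize the networks on which local communication gives high average welfare in a pure coordination game. Our lower bounds are related to contagion in coordination games (Morris, 2000). Two of them use the sliding method of Berestycki and Nirenberg (1991).

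**Limitations of existing distributed bounds.** The bound of Balliu et al. applies to arbitrary network geometry, but it grows with $N$ and is quadratic in $\Gamma$. It does not address the KL cost or distinguish mixed from pure equilibria. For planar crowds we remove the dependence on $N$ and determine the dependence on $\beta$ and $\varepsilon$. The main new ingredients are the penalty, the second-order estimate in Lemma 2, and crowds in which a distant choice propagates through every approximate mixed equilibrium.

## 3 Local negotiation for crowd navigation

### 3.1 Notations and definitions

Distances in the plane use the maximum norm. For a signed measure, $\|\cdot\|$ is the total variation norm, so two probability measures are at distance at most $2$. We write $D(\cdot\Vert\cdot)$ for KL divergence.

**Definition 1 (Crowd).** A crowd consists of agents $1,\dots,N$. Agent $i$ has a position $z_i\in\mathbb R^2$ and a nominal mixed strategy $p_i'$, which is any probability measure on a measurable space of trajectories. Each pair has a measurable risk $r_{ij}(s,s')=r_{ji}(s',s)\ge0$, with $\beta_{ij}=\sup r_{ij}$. We assume:

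1. *Finite range:* $r_{ij}=0$ if $|z_i-z_j|>1$.
2. *Load at most $\beta$:* $\sum_{j\ne i}\beta_{ij}\le\beta$ for every $i$.
3. *Density at most $\rho$:* each half-open, axis-parallel unit square contains at most $\rho$ agents.

Finite range holds when speeds and the horizon are bounded and the risk vanishes beyond some separation. We fix $\rho\ge8$. Unless stated otherwise, $c,C>0$ depend only on $\rho$ and may change from line to line.

For signed measures, write $\langle\mu,\nu\rangle_{ij}=\iint r_{ij}\,d\mu\,d\nu$. A *profile* $p$ assigns to each agent a probability measure $p_i$ with $D(p_i\Vert p_i')<\infty$.

**Definition 2 (Approximate equilibrium).** The cost of agent $i$ and the potential are those of Sun et al.:
$$
J_i(p)=\sum_{j\ne i}\langle p_i,p_j\rangle_{ij}+D(p_i\Vert p_i'),\qquad
F(p)=\sum_{i<j}\langle p_i,p_j\rangle_{ij}+\sum_iD(p_i\Vert p_i').
$$
The *regret* of agent $i$ is $G_i(p)=J_i(p)-\min_{q_i}J_i(q_i,p_{-i})$. The profile is an *$\varepsilon$-equilibrium* if $G_i(p)\le\varepsilon$ for every $i$.

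**Definition 3 (Sensing radius).** A *rule* assigns a profile to each crowd. It is *$R$-local* if $p_i$ depends only on the labels, positions, nominal strategies and mutual risks of the agents within distance $R$ of $z_i$. The rule may depend on $\beta,\varepsilon,\rho$. We let $R^*(\beta,\varepsilon)$ be the infimum of the $R$ for which some $R$-local rule always returns an $\varepsilon$-equilibrium.

### 3.2 Three rounds of negotiation with friction

Put $\delta=\varepsilon/34$.

**Definition 4 (Friction).** For probability measures $\mu,\nu$, let
$$
k(\mu,\nu)=\inf\{k\ge0:\mu\le e^k\nu\},\qquad d(\mu,\nu)=\delta\,k(\mu,\nu)+\sqrt\delta\,\|\mu-\nu\|.
$$

Here $k$ is the Rényi divergence of order infinity, also known as the Funk metric of the simplex. The friction $d$ is asymmetric and may be infinite, but it satisfies the triangle inequality. Since $\nu\ge e^{-k(\mu,\nu)}\mu$,
$$
\|\mu-\nu\|\le2k(\mu,\nu)\le2d(\mu,\nu)/\delta.\tag{1}
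$$

The rule has two parameters, an integer $m\ge1$ and an accuracy $\eta_0\in(0,\delta]$. Put $W=20m$. The *blocks of round $t$* are the squares
$$
(tW,tW)+3W(a,b)+[1,3W-1]^2,\qquad a,b\in\mathbb Z.
$$
Agents in different blocks of one round do not interact.

> **Algorithm 1: Negotiation with friction**
>
> 1. Set $p^{[0]}=p'$.
> 2. For $t=1,2,3$, treat every block $Q$ of round $t$ in parallel. Among the profiles $q$ that equal $p^{[t-1]}$ outside $Q$, minimize
> $$F(q)+t\sum_{i\in Q}d\big(p_i^{[t-1]},q_i\big)$$
> to within $\eta_0$, and set $p_i^{[t]}=q_i$ for $i\in Q$. Agents in no block keep their strategies.
> 3. Return $p^{[3]}$.

Up to an additive constant, the objective of a block involves only its agents and their neighbors. We select the approximate minimizer by a fixed function of their data and current strategies. Each round then looks a distance at most $3W$, so the rule is $9W$-local. An agent can simulate the relevant blocks by itself, without exchanging messages.

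**Algorithm complexity.** Suppose each nominal strategy is uniform on $M$ sampled trajectories. For $\theta\in(0,1)$, every weight vector $\nu$ has a point $\tilde\nu\ge(1-\theta)\nu$ in the simplex grid with denominator $\lceil M/\theta\rceil$. Replacing $\nu$ by $\tilde\nu$ raises the objective by at most an amount that tends to zero with $\theta$, uniformly in $\nu$. A grid search therefore implements step 2. The work per agent is independent of $N$, but exponential in the number of agents in a block.

## 4 The sensing radius of mixed strategy Nash equilibrium

### 4.1 Preliminaries

A unilateral deviation changes $F$ and the deviator's cost by the same amount. The best response of agent $i$ is the posterior $b_i\propto e^{-V_i}p_i'$, where $V_i(s)=\sum_j\int r_{ij}(s,\cdot)\,dp_j$. Substitution gives $G_i(p)=D(p_i\Vert b_i)$.

If $\mu,\nu$ have total mass zero, subtracting $\beta_{ij}/2$ from $r_{ij}$ shows that
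$$
|\langle\mu,\nu\rangle_{ij}|\le\tfrac12\beta_{ij}\|\mu\|\|\nu\|.\tag{2}
$$
For probability measures we also use Pinsker's inequality $\|\mu-\nu\|\le\sqrt{2D(\mu\Vert\nu)}$ and the Donsker–Varadhan inequality $\int f\,d\mu\le D(\mu\Vert\nu)+\log\int e^f d\nu$.

### 4.2 Main results

**Theorem 1.** *Let $\beta\ge\max(1,2\varepsilon)$, and put*
$$
\sigma=\sqrt\varepsilon+\varepsilon\log\Big(2+\frac{\beta}{1+\varepsilon}\Big).
$$
*For suitable $m$ and $\eta_0$, Algorithm 1 is $R$-local with $R\le C\beta\log(\beta/\varepsilon)/\sigma$. On every crowd it returns an $\varepsilon$-equilibrium $p$, and*
$$F(p)\le\inf F+C\sigma N.$$

The last inequality bounds the quality of the selected equilibrium. Per agent, its potential is within $C\sigma$ of the best that a planner with full information can achieve.

**Theorem 2.**

*(a) If $\varepsilon\ge1$ and $\beta\ge C\varepsilon$, then $c\beta/\varepsilon\le R^*(\beta,\varepsilon)\le C\beta/\varepsilon$. For each fixed $\varepsilon>0$, $R^*(\beta,\varepsilon)=\Theta(\beta)$ as $\beta\to\infty$.*

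*(b) If $\varepsilon\le1$ and $\beta\ge C\log^4(2/\varepsilon)$, then*
$$
\frac{c\,\beta}{\sqrt\varepsilon\,\log^3(\beta/\varepsilon)}\le R^*(\beta,\varepsilon)\le\frac{C\beta\log(\beta/\varepsilon)}{\sqrt\varepsilon}.
$$

*(c) Fix $\beta$ and let $\varepsilon\to0$. Then $R^*=O(\log(1/\varepsilon))$ if $\beta<2$, and $R^*=\varepsilon^{-1/2+o(1)}$ if $\beta>2$.*

*Consequently, $R^*=(\beta/(\varepsilon+\sqrt\varepsilon))^{1+o(1)}$ as $\beta/\varepsilon\to\infty$ with $\beta\ge3$.*

*Proof.* The upper bounds follow from Theorem 1, except for $\beta<2$, which is treated in Appendix A.2. The lower bounds are proved in Section 5.2 and Appendix A. The lower bound in (a) extends to fixed $\varepsilon<1$ by monotonicity. For the final assertion, the only case outside (a) and (b) has $\varepsilon\to0$ and $\beta=\varepsilon^{-o(1)}$. There we use Theorem 1, the inequality $R^*(\beta,\varepsilon)\ge R^*(3,\varepsilon)$, and (c). ∎

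To compare pure and mixed strategies we remove the KL term, which by itself favors randomization. In the *risk-only game*, each agent has a finite set of trajectories in place of a nominal strategy, and its cost is its expected risk.

**Theorem 3.** *In the risk-only game with $\beta\ge C\varepsilon$, the optimal radius is $\Theta(\beta/\varepsilon)$ for mixed $\varepsilon$-equilibria and $\Theta((\beta/\varepsilon)\log(\beta/\varepsilon))$ for pure $\varepsilon$-equilibria.*

The proof is in Section 5.3.

### 4.3 Proof of Theorem 1

Every point lies deep inside a block in one of the three rounds. We show that the stability gained in that round survives the later ones.

**Definition 5 (Stability).** A profile $p$ is *$(\lambda,\eta)$-stable* on a set $U$ of agents if every profile $q$ that equals $p$ outside $U$ satisfies
$$F(q)+\lambda\sum_{i\in U}d(p_i,q_i)\ge F(p)-\eta.$$

Stability is preserved when $U$ shrinks or when $\lambda$ or $\eta$ grows.

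**Lemma 1.** *If $p$ is $(3,\delta)$-stable on $\{i\}$, then $G_i(p)\le\varepsilon$.*

*Proof.* Write $G=G_i(p)$ and take $q_i=(p_i+b_i)/2$. By convexity, this lowers $F$ by at least $G/2$. By Pinsker's inequality, $d(p_i,q_i)\le\delta+\sqrt{\delta G/2}$. Hence
$$G\le8\delta+\sqrt{18\delta G}\le17\delta+G/2,$$
so $G\le34\delta$. ∎

Fix a round $t$. Write $x=p^{[t-1]}$, $y=p^{[t]}$, $\Delta_i=y_i-x_i$ and $d_i=d(x_i,y_i)$. Each $d_i$ is finite. If $q$ differs from $y$ only inside $n$ blocks of this round, then, since the blocks do not interact,
$$
F(q)+t\sum_id(x_i,q_i)\ge F(y)+t\sum_id_i-n\eta_0.\tag{3}
$$
By the triangle inequality, $y$ is $(t,\eta_0)$-stable on each block.

The next lemma says that two changes can interact strongly only if one of the agents has almost abandoned some of its earlier trajectories. Doing so incurs a logarithmically large friction.

**Lemma 2.** *For all $i\ne j$, $\;|\langle\Delta_i,\Delta_j\rangle_{ij}|\le C(\beta/\sigma)(d_i+d_j)$.*

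*Proof.* Let $a$ be the left side. We may assume that $i,j$ lie in the same block, since otherwise $a=0$. Put $k_i=k(x_i,y_i)$, $k_j=k(x_j,y_j)$ and $k=k_i+k_j$. By (1) and (2),
$$
a\le\beta d_i/\sqrt\delta,\qquad a\le2\beta,\qquad a\le\beta k^2.\tag{4}
$$

Since $|\Delta_i|\le e^{k_i}y_i$, the probability measures $y_i^\pm=y_i\pm\frac12e^{-k_i}\Delta_i$ lie between $y_i/2$ and $3y_i/2$. Therefore
$$
d(x_i,y_i^\pm)\le d_i+\delta+\sqrt\delta,\qquad
\tfrac12\sum_\pm D(y_i^\pm\Vert p_i')-D(y_i\Vert p_i')=\tfrac12\sum_\pm D(y_i^\pm\Vert y_i)\le1.
$$
The same holds for $j$.

Perturb $y_i$ with a uniformly random sign. Perturb $y_j$ with the same sign if $\langle\Delta_i,\Delta_j\rangle_{ij}<0$, and with the opposite sign otherwise. The terms linear in the sign average to zero, so the total risk changes by $-\frac14e^{-k}a$ on average. Averaging (3) gives
$$
a\le C(1+\varepsilon)e^k.\tag{5}
$$

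Put $u=\beta/(1+\varepsilon)\ge2/3$. If $k\ge\frac12\log(2+u)$, then $a\le2\beta\le4\beta k/\log(2+u)$. Otherwise, the geometric mean of (5) and the last bound in (4) gives
$$
a\le C\beta k\,(2+u)^{1/4}u^{-1/2}\le C\beta k/\log(2+u).
$$
In both cases $a\,\delta\log(2+u)\le C\beta(d_i+d_j)$. Adding $a\sqrt\delta\le\beta d_i$ proves the lemma. ∎

**Choice of parameters.** An agent has at most $9\rho$ neighbors. Let $L=9\rho C\beta/\sigma$, with the constant of Lemma 2 enlarged so that $L\ge\max(1,\beta/\sigma)$. Put
$$
A=6(1+2\beta/\delta),\qquad\eta_0=\delta/A^2,\qquad m=\lceil C'L\log(\beta/\varepsilon)\rceil.
$$
Both $A$ and $L$ are at most $C\beta/\varepsilon$, and $\beta/\varepsilon\ge2$. A sufficiently large $C'=C'(\rho)$ therefore gives
$$
2\beta\rho W^2e^{-m/(L+1)}\le\eta_0.\tag{6}
$$

Let $B(z,s)$ be the set of agents within distance $s$ of a point $z$.

**Lemma 3.** *Let $t\in\{2,3\}$, $3m\le s\le9m$ and $\eta\ge\eta_0$. If $x$ is $(t-1,\eta)$-stable on $B(z,s)$, then $y$ is $(t,A\eta)$-stable on $B(z,s-3m)$.*

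*Proof.* For $U\subseteq B(z,s)$, let $[q|x]$ denote the profile that equals $q$ on $U$ and $x$ elsewhere. Expanding $F$ gives
$$
F[q|y]-F[x|y]=F[q|x]-F(x)+\sum_{i\in U,\,j\notin U}\langle q_i-x_i,\Delta_j\rangle_{ij}.\tag{7}
$$
The set $U$ meets at most four blocks, so (3) gives
$$
F[x|y]-F(y)\ge t\sum_{i\in U}d_i-4\eta_0.\tag{8}
$$

*Step 1: the round changes little near $z$.* Put $S_r=\sum_{i\in B(z,r)}d_i$ and $\xi=\eta+4\eta_0$. Take $U=B(z,r)$ with $r\le s$, and take $q=y$. Stability of $x$ gives $F[y|x]-F(x)\ge-(t-1)S_r-\eta$. Together with (7) and (8), this yields
$$
S_r\le\xi+\sum_{i\in U,\,j\notin U}|\langle\Delta_i,\Delta_j\rangle_{ij}|.\tag{9}
$$
For $r=s$, (2) gives $S_s-\xi\le2\beta\rho W^2$.

Both members of an interacting pair in (9) belong to $B(z,r+1)\setminus B(z,r-1)$. Lemma 2 thus gives $S_{r-1}\le\xi+L(S_{r+1}-S_{r-1})$, that is,
$$
S_{r-1}-\xi\le\frac L{L+1}\,(S_{r+1}-\xi).
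$$
Iterating $m$ times and using (6), we obtain $S_{s-2m}\le\xi+\eta_0\le6\eta$.

*Step 2: stability passes to $y$.* Take $U=B(z,s-3m)$, and let $q$ equal $y$ outside $U$. All neighbors of $U$ lie in $B(z,s-2m)$. By (1) and (2), the sum in (7) has absolute value at most $(2\beta/\delta)S_{s-2m}\le12\beta\eta/\delta$. Adding (7) and (8) and using the stability of $x$ gives
$$
F(q)-F(y)\ge-(t-1)\sum_{i\in U}d(x_i,q_i)+t\sum_{i\in U}d_i-A\eta.
$$
The inequality $d(x_i,q_i)\le d_i+d(y_i,q_i)$ completes the proof. ∎

*Proof of Theorem 1.* The radius $9W=180m$ satisfies the stated bound.

Fix $z\in\mathbb R^2$. Each coordinate of $z$ is at distance less than $W/2$ from $tW+3W\mathbb Z$ for at most one $t\in\{1,2,3\}$. Hence, in some round $t$, the set $B(z,9m)$ lies in a single block, and $p^{[t]}$ is $(t,\eta_0)$-stable on it. After at most two applications of Lemma 3, $p=p^{[3]}$ is $(3,\delta)$-stable on $B(z,3m)$. Taking $z=z_i$ and applying Lemma 1 shows that $p$ is an $\varepsilon$-equilibrium.

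To bound the potential, center balls of radius $3m$ on a square lattice of spacing $6m+2$. Distinct balls do not interact. By averaging over translations, we may assume that at most $N/m$ agents are uncovered. Put $\theta_i=\varepsilon/\beta$ for covered agents and $\theta_i=1$ for the others. Given any profile $q$, let $\tilde q_i=(1-\theta_i)q_i+\theta_ip_i$. Then
$$d(p_i,\tilde q_i)\le\delta\log(\beta/\varepsilon)+2\sqrt\delta\le C\sigma.$$
Summing the stability inequalities of the nonempty balls gives $F(p)\le F(\tilde q)+C\sigma N$.

Playing $p_i'$ costs at most $\beta$, so $D(p_i\Vert p_i')\le J_i(p)\le\beta+\varepsilon\le2\beta$. Also $\langle\tilde q_i,\tilde q_j\rangle_{ij}\le\langle q_i,q_j\rangle_{ij}+(\theta_i+\theta_j)\beta_{ij}$. By convexity of KL divergence,
$$
F(\tilde q)\le F(q)+3\beta\sum_i\theta_i\le F(q)+3(\varepsilon+\beta/m)N\le F(q)+C\sigma N.\qquad∎
$$

## 5 Worst-case crowds

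### 5.1 Crowds with binary choices

All our examples consist of finitely many *bits* with values $\pm1$ and symmetric couplings $c_{ab}\ge0$. Each bit has an owner, and coupled bits have different owners. Some bits are *sources*, frozen to a common sign. An agent has one trajectory for each assignment of its other bits, and its nominal strategy is uniform. The risk between two agents is the sum of $c_{ab}$ over their pairs of disagreeing bits.

Let $q_a$ be the probability that bit $a$ differs from the sign of the sources. The two choices of that sign give two crowds that differ only at the owners of sources. Suppose every $\varepsilon$-equilibrium has $q_a<1/2$. The owner of $a$ must then act differently in the two crowds, so **$R^*$ is at least its distance from the owners of sources.**

Put $\varphi(H)=1/(1+e^H)$ and
$$H_a=\sum_bc_{ab}(1-2q_b),$$
with $H_a=+\infty$ for a source. In an agent's posterior the bits are independent, and bit $a$ differs from the sources with probability $\varphi(H_a)$.

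**Lemma 4.** *In an $\varepsilon$-equilibrium, consider a set of bits with at most three owners. For $\theta_b\ge0$ and $g_b\le H_b$,*
$$
\sum_b\theta_bq_b\le3\varepsilon+\sum_b\log\big(1+\varphi(g_b)(e^{\theta_b}-1)\big).\tag{10}
$$
*In particular, if $2\theta_b\le H_b$ for each $b$, then*
$$
\sum_b\theta_bq_b\le3\varepsilon+\sum_be^{-\theta_b}.\tag{11}
$$

*Proof.* Apply the Donsker–Varadhan inequality to each owner's strategy and posterior, and use that $\varphi$ is decreasing. For (11), use $\varphi(2\theta)\le e^{-2\theta}$. ∎

**Remark 1.** These risks can be realized as time spent in contact. Reserve a time slot for each coupled pair and each of its two disagreeing assignments. In that slot, each of the two owners walks to a meeting place if its own bit has the prescribed value, and all other agents wait. Arrange the visits so that, when both occur, contact lasts $c_{ab}$. Such crowds are worst cases and are not meant to be typical.

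### 5.2 Proof of the lower bound in Theorem 2(a)

We build a tree along which the sign of the sources must travel from the leaves to the root. An agent may put a small probability on the wrong sign, which could stop the propagation. To prevent this, we let couplings grow geometrically with distance along the tree. A bit then has a strong influence on another only when its own errors are already expensive.

**The tree.** For an integer $K\ge1$, put $\ell=2^K$. The *sites* are the triples $(j,n,u)$ with $0\le j\le K$, $0\le n<2^j$ and $1\le u\le\ell$. Sites with the same $(j,n)$ form a *channel*. The root is $(0,0,1)$. The parent of any other site $(j,n,u)$ is $(j,n,u-1)$ if $u>1$, and $(j-1,\lfloor n/2\rfloor,\ell)$ if $u=1$.

Each site holds two agents, one at
$$
\Big(\frac{j\ell+u}2,\ \frac{n(\ell+u)}{2\ell}\Big)
$$
and one a quarter unit to its right. Since $n<\ell$, agents at equal or adjacent sites are within distance $1$. Agents on the same vertical line are more than $1/2$ apart, so the density is at most $8$. The agents at the leaves are at distance at least $K\ell/2$ from those at the root.

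**The couplings.** Let $K$ be odd and $\gamma=256\varepsilon$. Replace each site by a path of $K$ bits, which gives a rooted tree of bits. At each site, one agent owns the bits of even depth and the other owns those of odd depth. The bits of the leaf sites are the sources.

Number the bits of each channel $v=1,\dots,K\ell$, starting from the root side. Give bit $v$ the weight
$$w=\gamma\Big(1+\frac v{K\ell}\Big)\in[\gamma,2\gamma].$$
If $b$ is a descendant of $a$ at odd distance $k\le K$, put $c_{ab}=2^kw(b)$. All other couplings vanish. A bit has at most one ancestor and two descendants at each such distance. The load is therefore at most $K\cdot6\gamma\cdot\frac43\ell=8\gamma K\ell$.

The weights of the children of a non-leaf bit sum to at least its own weight plus $\gamma/(K\ell)$. Hence, for a non-source bit $a$, the descendants at distance $k\le K$ have total weight at least $w(a)+k\gamma/(K\ell)$. The couplings of $a$ to its descendants thus exceed those to its ancestors by at least $\gamma$, which is the excess guaranteed by $k=K$ alone. Writing $E_a=\sum_{b\text{ descendant}}c_{ab}q_b$, we obtain
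$$
H_a\ge\gamma-2E_a+2\sum_{b\text{ ancestor}}c_{ab}(1-q_b).\tag{12}
$$

**Propagation.** We claim that, in every $\varepsilon$-equilibrium, each non-source bit has $E_a\le\gamma/4$ and $q_a\le1/16$. Sources have $q_a=0$. Assume the claim for all non-source descendants of $a$.

Let $b$ be a descendant of $a$ at odd distance $k\le K$. Then $H_b\ge c_{ab}/8$:

- If $b$ is a source, this is immediate.
- If $k=1$, then (12) gives $H_b\ge\gamma/2$, while $c_{ab}\le4\gamma$.
- If $k\ge3$, the ancestor $b'$ of $b$ at distance $k-2$ is a descendant of $a$. So $q_{b'}\le1/2$, and (12) gives $H_b\ge c_{bb'}=c_{ab}/4$.

These bits $b$ have the same parity and lie in at most three sites, so they have at most three owners. Apply (11) with $\theta_b=c_{ab}/16\ge16\cdot2^k$. Since $\varepsilon\ge1$,
$$E_a\le16(3\varepsilon+1)\le\gamma/4.$$
Now $H_a\ge\gamma/2$ by (12). Applying (11) to $a$ alone with $\theta_a=\gamma/4$ gives $q_a\le1/16$. This proves the claim.

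It follows that $R^*\ge K\ell/2$. Choose the largest odd $K$ with $8\gamma K2^K\le\beta$. Then $K\ell\ge c\beta/\varepsilon$. ∎

### 5.3 Proof of Theorem 3

The risk-only game is unchanged when the risks and the tolerance are scaled together.

*Mixed upper bound.* Scale the tolerance to $2$. Run Algorithm 1 with $\varepsilon=1$, starting from uniform strategies and omitting the KL terms. Lemmas 2 and 3 still hold. In Lemma 1, take any best response $b_i$ and use $d(p_i,q_i)\le\delta+\sqrt\delta$. The regret is then at most $8\delta+6\sqrt\delta<2$.

*Mixed lower bound.* Scale the tolerance to $1$. An agent's regret is at least the sum of $q_bH_b$ over its non-source bits with $H_b\ge0$. Thus (11) holds, and Section 5.2 applies unchanged.

*Pure upper bound.* Run Algorithm 1 on point masses, without KL terms. Start each agent from a fixed trajectory of its own, and use the friction $d(s,s')=\delta\,\mathbf 1[s\ne s']$. The bound $\|\Delta_i\|\le2d_i/\delta$ still holds. Replace Lemma 2 by $|\langle\Delta_i,\Delta_j\rangle_{ij}|\le2\beta d_i/\delta$, which follows from (2). Lemma 3 then holds with $L=C\beta/\varepsilon$, and the radius is $O(L\log(\beta/\varepsilon))$. The output is $(3,\delta)$-stable at every agent, so no deviation gains more than $4\delta\le\varepsilon$.

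*Pure lower bound.* Use the tree of sites from Section 5.2, with one agent and one bit per site and with sources at the leaves. Couple $(j,n,u)$ to its parent with strength $2\varepsilon(\ell+u)$. The load is at most $12\varepsilon\ell$. At each non-leaf site, the couplings to the children exceed the coupling to the parent by at least $2\varepsilon$. By induction from the leaves, every bit agrees with the sources in every pure $\varepsilon$-equilibrium. The radius is therefore at least $\frac12\ell\log_2\ell$. Take $\ell$ to be the largest power of two not exceeding $\beta/(12\varepsilon)$. ∎

## 6 Conclusion

Agents with bounded sensing can play an approximate mixed strategy Nash equilibrium of an arbitrarily large planar crowd, provided that the density is bounded and the risks are symmetric, bounded and of finite range. Neither uniqueness of the equilibrium nor weak interaction is needed. At a fixed tolerance, the optimal radius is linear in the load. In the risk-only game, pure strategies need an additional logarithmic factor.

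The results have three main limitations. First, the agents must follow the same rule and agree on the data they see in common, and we have not treated perception errors or pedestrians who ignore the rule. Second, the block optimization is exhaustive. Replacing it by BRNE iterations would not give (3), because those iterations need not find a global minimum. Third, the logarithmic factors in Theorem 2(b), the $o(1)$ term in Theorem 2(c), and the critical case $\beta=2$ remain open.

## Appendix A: Proofs

Both constructions are chains in which the couplings decrease slowly with distance from the sources. This pushes any front between the two signs away from the sources. We make the front wide enough that the discreteness of the chain cannot hold it in place. A push of order $\sqrt\varepsilon$ then exceeds what agents with regret $\varepsilon$ can resist. Apart from that of Section 5.1, notation is local to each subsection.

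### A.1 Proof of the lower bound in Theorem 2(b)

By Theorem 2(a) and monotonicity, we may assume $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Put $h=1/\log(1/\varepsilon)$ and $\gamma=C_2\sqrt\varepsilon$. Let $K$ be odd, put $X=Kh$, and assume for now that
$$
e^{X/2}\ge C_1\log(1/\varepsilon).\tag{13}
$$
We choose $C_1,C_2$ large and then $\varepsilon_0$ small. In particular $X$ is large and $h,\gamma\le1$. Until the final choice of $K$, the constants $c,C$ do not depend on $C_1,C_2$. By (13), each error of the form $e^{CX}\exp(-ce^{X/2})$ below is $O(\varepsilon)$.

Define $f(y)=\tanh(\frac12\sinh y)$ and $I=\int_{\mathbb R}\cosh(y)f'(y)\,dy$. Put $\kappa=h/(I\sinh h)\in[1/(2I),1/I]$ and
$$
w_k=\frac{2h}I\cosh(kh)=\kappa\big[\sinh((k+1)h)-\sinh((k-1)h)\big].\tag{14}
$$

**Lemma 5.** *For real $x$ with $|x|\le X/2+1$,*
$$
\sum_{k\text{ odd},\ |k|\le K}w_kf(x-kh)=\sinh x+O(\varepsilon e^{|x|}).
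$$

*Proof.* Let $\omega(y)=(f(y+h)-f(y-h))/(2h)$, which is even. Summation by parts turns the sum into
$$
\kappa\sinh(X+h)\big[f(x-X)+f(x+X)\big]+2h\kappa\sum_{y\in x+2h\mathbb Z,\ |y-x|<X}\sinh(x-y)\,\omega(y).
$$

On the strip $|\operatorname{Im}y|\le1$ we have $\operatorname{Re}\sinh y=\sinh(\operatorname{Re}y)\cos(\operatorname{Im}y)$, and $|\sinh y|\le1$ wherever this real part vanishes. So $f$ is analytic there, with $|f'(y)|\le C\exp(-ce^{|\operatorname{Re}y|})$. The same bound holds for $\omega$. By (13), the boundary term is $O(\varepsilon)$, and extending the sum to all of $x+2h\mathbb Z$ costs $O(\varepsilon e^{|x|})$.

We use Theorem 5.1 of Trefethen and Weideman (2014). Suppose a function is analytic for $|\operatorname{Im}y|<1$, tends uniformly to zero at infinity there, and has $L^1$ norm at most $M$ on each horizontal line. Then its trapezoidal sum with step $2h$ differs from its integral by at most $2M/(e^{\pi/h}-1)$.

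Here $M\le Ce^{|x|}$ and $e^{-\pi/h}=\varepsilon^\pi$. Finally,
$$
\kappa\int\sinh(x-y)\,\omega(y)\,dy=\kappa\,\frac{I\sinh h}{h}\,\sinh x=\sinh x.\qquad∎
$$

**The crowd.** Let $n=\lfloor w_K/\gamma\rfloor$, which is large by (13). Site $s\in\{1,\dots,n\}$ holds the bits $(s-1)K+1,\dots,sK$. Two agents, at $(s/2,0)$ and $(s/2+1/4,0)$, own its even and odd bits respectively. The bits of site $1$ are the sources. For odd $k\le K$, put
$$
c_{a,a+k}=w_k+\mathbf 1[k=K]\,\gamma(n-a/K)\in[w_k,2w_k].
$$
The bits coupled to a given bit, its *partners*, have at most three owners. If $K<a\le(n-1)K$, the couplings of $a$ to the left exceed those to the right by $\gamma$. By (14), the load is at most $C_3Ke^X$ for an absolute constant $C_3\ge1$.

**The barrier.** Put $E(x)=e^{\min(|x|,X)}$, $c_1=e^{-4}/(16I)$, and
$$
g(x)=\begin{cases}-\infty,&x<-X/2,\\ \sinh x+\gamma/2,&|x|\le X/2,\\ c_1E(x),&x>X/2.\end{cases}
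$$
The function $\psi=\varphi\circ g$ satisfies $\psi(1-\psi)\le Ce^{-cE}$ everywhere.

Fix an $\varepsilon$-equilibrium. For real $t$, write $x_a=h(t-a)$, and let $P(t)$ be the statement that $H_a\ge g(x_a)$ for every bit $a$. Then $P(0)$ holds, because it constrains only sources. Assume $P(t)$ for some $0\le t\le(n-2)K$. Let $a$ be a non-source bit, and write $x=x_a$. We improve the bound on $H_a$ in two cases. In both, $K<a\le(n-1)K$.

*Case 1: if $|x|\le X/2+1$, then $H_a\ge\sinh x+\gamma$.*

Each partner $b$ has $|x-x_b|\le|x|+\min(|x_b|,X)$. Hence
$$\theta_b:=\sqrt\varepsilon\,e^{-|x|}c_{ab}\le C\sqrt\varepsilon\,hE(x_b).$$
For $\psi\in[0,1]$ and $\theta\ge0$, Taylor's theorem gives
$$
\log(1+\psi(e^\theta-1))\le\psi\theta+\tfrac12\psi(1-\psi)\theta^2e^\theta.
$$
Insert this in (10), with $g_b=g(x_b)$. The quadratic terms sum to at most
$$C\varepsilon h^2\sum_bE(x_b)^2e^{-cE(x_b)}\le C\varepsilon,$$
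because the points $x_b$ are $2h$ apart and number at most $2X/h$. Writing $\tilde f=1-2\psi$, we obtain
$$
H_a\ge\sum_bc_{ab}\tilde f(x_b)-C\sqrt\varepsilon\,e^{|x|}.\tag{15}
$$

We have $\tilde f\ge f$ on $[-X/2,X/2]$ and $\tilde f\ge f+c\gamma$ on $[-1,1]$. For $|y|\ge X/2-1$, both $f(y)$ and $\tilde f(y)$ are within $C\exp(-ce^{X/2})$ of $\operatorname{sign}y$. At least $1/(2h)$ partners have $|x_b|\le1$, and each of them has $w_{|a-b|}\ge che^{|x|}$.

By Lemma 5, the terms $w_k$ therefore contribute at least $\sinh x+(c\gamma-C\varepsilon)e^{|x|}$ to the sum in (15). The two additional couplings at distance $K$ contribute at least $\gamma-C\varepsilon$. So
$$
H_a\ge\sinh x+\gamma+(c\gamma-C\sqrt\varepsilon)e^{|x|},
$$
and the last term is nonnegative when $C_2$ is large.

*Case 2: if $x>X/2$, then $H_a\ge2c_1E(x)$.*

We use
$$H_a=\gamma-2\sum_{b<a}c_{ab}q_b+2\sum_{b>a}c_{ab}(1-q_b).$$
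Each partner $b<a$ has $H_b\ge c_1E(x_b)$ and $c_{ab}\le CE(x_b)$. Applying (11) with $\theta_b=c_1E(x_b)/2$ gives
$$
\sum_{b<a}c_{ab}q_b\le C\big(3\varepsilon+K\exp(-c_1e^{X/2}/2)\big)\le C,
$$
since $K\le Xe^{X/2}$ by (13).

Each bit with $x_b\ge3$ has $H_b\ge10$, so $q_b<1/2$ by (11) with $\theta_b=5$. Sum (14) over the odd $k\ge1$ with $kh\le\min(x-3,X)$. This gives
$$
H_a\ge\kappa\sinh(\min(x,X)-4)-C\ge3c_1E(x)-C\ge2c_1E(x).
$$

**Sliding.** Choose $\tau\in(0,\log2]$ with $\tau\cosh(X/2+1)\le\gamma/2$. The two cases imply $H_a\ge g(x_a+\tau')$ for all bits and all $\tau'\in[0,\tau]$. For a bit that crosses $X/2$, we use $\sinh x_a\ge2c_1e^{x_a}$. Thus $P(t)$ implies $P(t+\tau'/h)$, and finitely many steps give $P((n-2)K)$.

At that value of $t$, the bit $a=(n-3)K$ has $x_a=X$, so $q_a<1/2$. Its owner is at distance at least $n/4$ from site $1$. Hence $R^*\ge n/4$.

**Choice of $K$.** Take the largest odd $K$ with $C_3Ke^{Kh}\le\beta$. Then $Ke^X\ge c\beta$ and $K\le\log\beta\,\log(1/\varepsilon)$, so
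$$
e^X\ge\frac{c\beta}{\log\beta\,\log(1/\varepsilon)}.
$$
The hypothesis $\beta\ge C\log^4(2/\varepsilon)$, with $C$ large, now implies (13). Finally,
$$
n\ge\frac{c\,he^X}{\sqrt\varepsilon}\ge\frac{c\beta}{\sqrt\varepsilon\,\log^3(\beta/\varepsilon)}.\qquad∎
$$

### A.2 Proof of Theorem 2(c)

**The case $\beta<2$.** If each strategy changes by at most $v$ in norm, then each $V_i$ changes by at most $\beta v/2$ uniformly. The derivative of the posterior in a direction $f$ has norm $\int|f-\int f\,db_i|\,db_i\le\sup|f|$. The simultaneous best response map is therefore a contraction with factor $\beta/2$ in the norm $\max_i\|\cdot\|$.

Its $n$th iterate from $p'$ is an $n$-local rule. Each regret is bounded by the supremum of the log-ratio of consecutive iterates, which is at most $2\beta(\beta/2)^{n-1}$. So $n=O(\log(1/\varepsilon))$ suffices.

**The case $\beta>2$.** Fix an integer $\ell\ge1$. Constants may now depend on $\ell$. We first construct an approximate front by a formal expansion of the kind used for separatrices of near-identity maps (see Gelfreich, 1999).

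**Lemma 6.** *There are odd polynomials $U_0,\dots,U_\ell$, with $U_0(T)=\sqrt3\,T$, and a polynomial $\kappa(\alpha)=1+\alpha^2+O(\alpha^4)$ such that $M_\alpha(x)=\sum_{j=0}^\ell\alpha^{2j+1}U_j(\tanh\alpha x)$ satisfies*
$$
\kappa(\alpha)\,\frac{M_\alpha(x+1)+M_\alpha(x-1)}2=\operatorname{artanh}M_\alpha(x)+O(\alpha^{2\ell+5})
$$
*uniformly in $x\in\mathbb R$ as $\alpha\to0$.*

*Proof.* Write $\kappa=1+\sum_{j=1}^{\ell+1}\kappa_j\alpha^{2j}$, $y=\alpha x$, $T=\tanh y$ and $\partial=(1-T^2)\,d/dT$. Expand the difference of the two sides in $\alpha$ at fixed $y$. Only odd powers occur, and their coefficients are odd polynomials in $T$. The remainders are uniform because all derivatives of $\tanh$ are bounded.

The coefficient of $\alpha$ is zero. That of $\alpha^3$ is $\kappa_1U_0+\frac12\partial^2U_0-\frac13U_0^3$, which vanishes for $\kappa_1=1$. For $1\le j\le\ell$, the coefficient of $\alpha^{2j+3}$ is
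$$
\mathcal LU_j+\sqrt3\,\kappa_{j+1}T+Q_j,\qquad\mathcal L=\tfrac12\partial^2+1-3T^2,
$$
where $Q_j$ is determined by the earlier choices.

For odd $k$, the polynomial $\mathcal LT^k$ has degree $k+2$, with leading coefficient $k(k+1)/2-3\ne0$. These polynomials, together with $T$, span all odd polynomials. So $U_j$ and $\kappa_{j+1}$ can be chosen to cancel $Q_j$. ∎

For small $\alpha>0$, the function $M_\alpha$ is odd and increasing, and its derivative is at least $c\alpha^2$ on $[-2,2]$.

**The crowd.** For a small constant $c_0$, put
$$
\alpha_0=\varepsilon^{1/(4\ell+10)},\qquad n=\lfloor c_0\alpha_0^4/\sqrt\varepsilon\rfloor,\qquad\nu=\alpha_0^2/n,\qquad w(t)=1+2\alpha_0^2-\nu t.
$$
Agents $i=0,\dots,n$ stand at $(i,0)$ and own one bit each. Bit $0$ is the source, and $c_{i,i+1}=w(i+\frac12)$. The load is at most $2+4\alpha_0^2$, which is below $\beta$ for small $\varepsilon$.

For a vector $u$, put $\Phi_i(u)=\frac12\sum_jc_{ij}u_j$. This is nondecreasing in each coordinate. In an $\varepsilon$-equilibrium, the means $\mu_i=1-2q_i$ satisfy $\mu_0=1$ and, by Pinsker's inequality,
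$$
\mu_i\ge\tanh\Phi_i(\mu)-\sqrt{2\varepsilon}\qquad(1\le i\le n).\tag{16}
$$

**The barrier.** For $t\in[0,n]$, let $\alpha(t)\in[\alpha_0/2,2\alpha_0]$ be the solution of $\kappa(\alpha)=w(t)$. It depends continuously on $t$. Write $M=M_{\alpha(t)}$ and $u_i(t)=M(t-i)$. For $1\le i<n$, put $x=t-i$ and $M_\pm=M(x\pm1)$. Then
$$
\Phi_i(u(t))=w(t)\,\frac{M_++M_-}2+\frac\nu2\Big[x(M_++M_-)+\frac{M_+-M_-}2\Big].
$$
For $i=n$ the left side is at least the right side, because the missing neighbor would contribute a negative term.

Both terms in the bracket are nonnegative. The first is at least $c\alpha_0^2$ when $|x|\ge1$, and the second is at least $c\alpha_0^2$ when $|x|\le1$. We have $\nu\alpha_0^2\ge\sqrt\varepsilon/c_0$ and $\alpha_0^{2\ell+5}=\sqrt\varepsilon$. For small $c_0$, Lemma 6 therefore gives $\Phi_i(u)\ge\operatorname{artanh}u_i+4\sqrt\varepsilon$. Since $u_i=O(\alpha_0)$, it follows that
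$$
\tanh\Phi_i(u)\ge u_i+2\sqrt\varepsilon\qquad(1\le i\le n)\tag{17}
$$
for $u=u(t)$.

Inequality (17) also holds for $u=\lambda u(0)$ with $\lambda\ge1$. Indeed $u(0)\le0$, and $\tanh(\lambda v)\ge\lambda\tanh v$ for $v\le0$.

**Sliding.** For large $\lambda$ we have $\mu_i>\lambda u_i(0)$ for every $i$. Decrease $\lambda$ to $1$, and then increase $t$ from $0$ to $n$. Suppose the strict inequalities fail for a first time. At that time $\mu\ge u$, and $\mu_i=u_i$ for some $i\ge1$. But (16), (17) and monotonicity give
$$\mu_i\ge u_i+(2-\sqrt2)\sqrt\varepsilon,$$
a contradiction.

Hence $\mu_n>u_n(n)=0$, that is, $q_n<1/2$. We conclude that
$$
R^*\ge n\ge c\,\varepsilon^{-1/2+2/(2\ell+5)}
$$
for all small $\varepsilon$. Since $\ell$ is arbitrary, $R^*\ge\varepsilon^{-1/2+o(1)}$. Theorem 1 gives the matching upper bound. ∎
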